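\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}\{#1\}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}

\title{Budgeted Influence Maximization in Nearly Linear Time:\\ Linear Thresholds and Triggering Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a global advertising budget, a seed set is judged by its spread per unit of cost. The sampling algorithms that are fast under a cardinality constraint take quadratic time on this objective when influential nodes are expensive. For the linear threshold model, we give a $(1-1/e-\eps)$-approximation in nearly linear time, for arbitrary costs and any number of seeds. For every explicitly given triggering model, we estimate the spreads of all nodes to small relative error in nearly linear total time. This yields the same approximation factor, with an overhead that depends only on the ratio of the fixed cost to the lowest price. Once a few random bits are shared across nodes, every constant-factor approximation needs essentially quadratic time, assuming the Strong Exponential Time Hypothesis.
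\end{abstract}

\section{Introduction}
Influencers charge different prices, and an advertiser with a total budget wants the largest return on it. \citet{perrault} formalized this as \emph{budgeted online influence maximization}. In each round, the advertiser selects a seed set $S$, pays its price $c(S)$ and a fixed cost $c_0$, and influences $\sigma(S)$ users on average. They showed that the best reward from a budget $B$ is $\lambda^\star B$, up to a term independent of $B$, where
\begin{equation}\label{eq:ratio}
\lambda^\star\triangleq\max_{S\subset V}\frac{\sigma(S)}{c(S)+c_0}.
\end{equation}
They also showed that a greedy algorithm approximates \eqref{eq:ratio} within $1-1/e$. Their policy solves an instance of \eqref{eq:ratio} in every round, so its scalability depends on how fast this can be done. They observed that \textsc{tim} \citep{tim} does not readily handle the ratio, and adapted the sketches of \textsc{skim} \citep{skim} instead.

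Both methods average over independent samples of the diffusion, and prices can make this slow. Take a directed path of $n/2$ nodes, each of price $n$, whose edges always transmit. Give its first node $n/2$ in-neighbors of price $1$, and let $c_0=1$. One of these in-edges has weight $A/n$, for a large constant $A$, and the others have weight $1/n$. Then $\lambda^\star\ge A/4$, and a set that misses the special in-neighbor has ratio below $3/2$. It takes $\Omega(n/A)$ samples to see the special edge transmit once. A sample costs $\Omega(n)$ on average, whether it is a whole live-edge graph or the set of nodes that reach a random target. This instance is easy to solve by inspection, but the rare edge could be replaced by any subnetwork.

We show how to avoid this quadratic cost, and identify a setting where it cannot be avoided.

\subsection{Related work on IM}
\citet{kempe} studied influence maximization (IM) in the independent cascade (IC) and linear threshold (LT) models, and in their common generalization, the \emph{triggering} model. Reverse sampling selects $k$ seeds in time $\tO(k(|V|+|E|))$ for fixed accuracy \citep{borgs,tim}. \citet{seddighin} and \citet{zhang} recently removed the factor $k$, the latter also for triggering models. These analyses use that every node can serve as a seed: if samples are large, then the optimum is large and few samples are needed. The example shows that this fails with prices. Cost-aware variants such as that of \citet{bct} also draw independent samples. To our knowledge, the best bounds for arbitrary costs are those of plain sampling, $\tO(|E|+|V|^2)$ under LT and $\tO(|V|)$ times the input size in general.

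\subsection{Related work on spread estimation}
Computing the LT spread is \#P-hard, although it is easy on acyclic graphs \citep{chenLT}. For independent edges, \citet{ffg} approximate the probability that one node reaches another in time $\tO(|V||E|\eps^{-2})$. They restart explorations from saved states, defer some nodes, and analyze a martingale of predictions. Our estimator shares these features. It is an instance of the \textsc{restart} splitting method of \citet{restart}. Its analysis uses an inequality of the form conjectured by \citet{kn} for undirected percolation, where it is now a theorem \citep{knproof}. We prove a version with a logarithmic loss for directed graphs with dependent edges.

\subsection{Our contributions}
Our main result is a nearly linear time $(1-1/e-\eps)$-approximation of \eqref{eq:ratio} under LT (Theorem~\ref{thm:lt}). Its running time depends neither on the costs nor on the number of seeds. The method also handles knapsack constraints (Theorem~\ref{thm:knap}). It rests on an estimator of all spreads that works in every triggering model (Theorem~\ref{thm:est}). For those general models we approximate \eqref{eq:ratio} with no dependence on the highest price, but with a polynomial dependence on $c_0/c_{\min}$ that we have not removed (Theorem~\ref{thm:trig}). Finally, we show that independence across nodes cannot be dropped (Theorem~\ref{thm:seth}).

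\section{Problem definition}
Let $G=(V,E)$ be a directed graph with $n$ nodes. In a triggering model, each node $u$ independently draws a random set $\cT_u$ of in-neighbors. The edge $vu$ is \emph{live} if $v\in\cT_u$. We write $S\reach A$ if a live path, possibly of length zero, leads from $S$ to $A$. The spread is $\sigma(S)\triangleq\sum_u\Prb[S\reach u]$. It is monotone and submodular.

The model is given explicitly. Each $\cT_u$ is a union of independent \emph{draws}, and a draw is a list of subsets with their probabilities. The input size $N$ is $n$ plus the total size of these lists. IC has one draw per edge. LT has one draw per node, whose outcomes have at most one element \citep{kempe}. In both cases $N=O(|V|+|E|)$.

The prices satisfy $c_v\ge0$ and $c_0>0$, and $c(S)\triangleq\sum_{v\in S}c_v$. The extreme node prices are $c_{\min}$ and $c_{\max}$. Real arithmetic and uniform random numbers have unit cost. The notation $\tO$ hides factors polylogarithmic in $N$, $1/\eps$, $1/\delta$ and the precision parameter $L$ below, where $\delta$ is the failure probability.

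\section{Algorithm for estimating all spreads}
\subsection{Setting}
Fix a target $z$ and let $h(v)\triangleq\Prb[v\reach z]$. We want to estimate every $h(v)$, including values of order $1/n$. Under LT the edges entering a node exclude each other, so Harris's inequality is not available. The following replaces it, and is proved in Appendix~\ref{app:glue}.

\begin{proposition}\label{prop:glue}
In every triggering model, for all nodes $v,z$ and every nonempty $A\subset V$,
\[\Prb[v\reach A]\,\min_{a\in A}\Prb[a\reach z]\le(1+\ln|A|)\,\Prb[v\reach z].\]
\end{proposition}

Call a model \emph{normalized} if every edge is live with probability at least $1/2$. Appendix~\ref{app:est} reduces the general case to this one. Let $M$ be the size of the normalized model. A function $\ell:V\to\{0,\dots,J\}$ is a \emph{$J$-valid level function} if
\begin{enumerate}
\item[(L1)] $\ell(z)=0$, and $\ell(v)\le\ell(u)+1$ for every edge $vu$;
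\item[(L2)] $h(u)\le4\cdot2^{-\ell(u)}$ for all $u$;
\item[(L3)] $h(u)\ge2^{-\ell(u)}/4$ whenever $\ell(u)<J$.
\end{enumerate}

\subsection{Algorithm design}
A \emph{state} $\xi$ consists of a set of expanded nodes and a set of active nodes. In the initial state $\xi_0$, no node is expanded and only $z$ is active. To \emph{expand} an active node $u$, we sample $\cT_u$, mark $u$ as expanded, and activate the members of $\cT_u$ not seen before. The \emph{next} node is the active node of largest level, with a fixed rule for ties. Its level is denoted by $\ell(\xi)$, with $\ell(\xi)=-1$ if no node is active. The \emph{plain exploration} repeatedly expands the next node. It expands exactly the nodes that reach $z$.

Algorithm~\ref{alg:split} repeats the parts of this exploration that take place at high levels. Because unlikely nodes are expanded first, the repetitions never pay for likely nodes.

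\begin{algorithm}[ht]
\caption{$\textsc{split}(\xi,j)$, a call of rank $j$}\label{alg:split}
\begin{algorithmic}
\WHILE{$\ell(\xi)\ge j$}
\IF{$\ell(\xi)=j$}
\STATE Record a visit to the next node, and expand it.
\ELSE
\STATE Call $\textsc{split}(\cdot,j+1)$ twice, independently, on copies of $\xi$.
\STATE Expand next nodes of $\xi$, without recording, until $\ell(\xi)\le j$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A \emph{run} is a call to $\textsc{split}(\xi_0,0)$. Let $Z_v$ be $2^{-\ell(v)}$ times the number of recorded visits to $v$. The \emph{history} of a visit is the sequence of expansions, with their outcomes, that led from $\xi_0$ to its state. We prove the following in Appendix~\ref{app:split}.

\begin{proposition}\label{prop:split}
Let $\ell$ be $J$-valid. A run takes expected time $O(M\log M)$. If $\pi$ is a history after which $v$ is next, the expected number of recorded visits with history $\pi$ is $2^{\ell(v)}$ times the probability of $\pi$ in the plain exploration. In particular $\E Z_v=h(v)$. Moreover,
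\[\E Z_v^2\le\bigl(5+16J(1+\ln M)\bigr)\max\{h(v),2^{-J}\}^2.\]
\end{proposition}

\subsection{Estimation bound}
Estimates obtained from $J$-valid levels are accurate enough to build $(J+1)$-valid levels. Starting from $\ell\equiv0$, we obtain the next theorem in Appendix~\ref{app:est}.

\begin{theorem}\label{thm:est}
Consider any triggering model, a target $z$ and an integer $L\ge1$. In time $\tO(NL^3\eps^{-2})$ one can compute numbers $\hat h(v)$ such that, with probability at least $1-\delta$,
\[|\hat h(v)-h(v)|\le\eps\max\{h(v),2^{-L}\}\qquad\text{for all }v\in V.\]
The spreads of any given sets $S_1,\dots,S_r$, for instance all singletons, can be estimated within relative error $\eps$ in total time $\tO\bigl((N+r+\sum_i|S_i|)\eps^{-2}\bigr)$.
\end{theorem}

\begin{remark}
Taking $2^{-L}$ below the probability of one fixed path gives a fully polynomial randomized approximation scheme for $\Prb[v\reach z]$. This extends the approximability result of \citet{ffg} from independent edges to all triggering models.
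\end{remark}

\section{Ratio maximization under LT}
Theorem~\ref{thm:est} does not suffice to run the greedy algorithm quickly. The algorithm may need $\Omega(n)$ steps, and the marginal gain of a node may be far smaller than its spread. We deal with both issues using the fact that, under LT, the nodes reaching a target form a path.

\subsection{Marginal gains}
Let $R$ be the path of nodes that reach a uniformly random target, listed from the target backwards. For $v\in R$, let $R_{\le v}$ be its initial part up to and including $v$. For $\bx\in\mathbb{R}_+^V$, write $x(A)\triangleq\sum_{v\in A}x_v$. Let $S_\bx$ contain each $v$ independently with probability $1-e^{-x_v}$, as in \citet{dry}. Define
\begin{align*}
F(\bx)&\triangleq\E\,\sigma(S_\bx)=n\,\E\bigl[1-e^{-x(R)}\bigr],\\
g_v(\bx)&\triangleq\partial_vF(\bx)=n\,\E\bigl[\II{v\in R}e^{-x(R)}\bigr],\\
a_v(\bx)&\triangleq n\,\E\bigl[\II{v\in R}e^{-x(R_{\le v})}\bigr].
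\end{align*}
The gain $g_v$ is nonincreasing in $\bx$, and $g_v\le a_v\le\sigma(v)$. For every $T\subset V$,
\begin{equation}\label{eq:basic}
\sigma(T)\le F(\bx)+\sum_{v\in T}g_v(\bx),\qquad\qquad\sum_{v\in V}x_va_v(\bx)\le F(\bx).
\end{equation}
Both inequalities hold for each realization of $R$. The second compares $\int_0^{x(R)}e^{-t}dt$ with a lower Riemann sum.

To estimate $g_v$ we must know how the path continues after $v$, and simulating this for every visit would take quadratic time. In Appendix~\ref{app:marg} we instead complete all visits of a run from one shared sample, in logarithmic time per visit.

\begin{proposition}\label{prop:marg}
Under LT, given $\bx$ and $L$, one can estimate $a_v(\bx)$ and $g_v(\bx)$ for all $v$, each within $\eps\max\{a_v(\bx),n2^{-L}\}$, in time $\tO(NL^3\eps^{-2})$ and with probability at least $1-\delta$.
\end{proposition}

\subsection{Greedy with a bonus}
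Proposition~\ref{prop:marg} does not give $g_v$ to small relative error. It does so for the score
\[s_v\triangleq g_v+\gamma a_v,\]
with an overhead of $\gamma^{-2}$. By the second inequality in \eqref{eq:basic}, the bonus $\gamma a_v$ distorts a multiplicative update of $\bx$ by at most $\gamma F(\bx)$. We therefore use a threshold greedy method with multiplicative steps, in the style of \citet{young} and \citet{cq}. It makes only polylogarithmically many updates, so $1/\gamma$ can be polylogarithmic.

\begin{algorithm}[ht]
\caption{\textsc{grow}}\label{alg:grow}
\begin{algorithmic}
\STATE \textbf{Input}: a point $\bx^0$, eligible nodes $U_0$, a budget $b>0$, and $\eps\le1/20$.
\STATE $c'_v\leftarrow\max\{c_v/b,\eps/n\}$ and $\eta\leftarrow\eps/\ln(n/\eps^3)$.
\STATE $y_v\leftarrow\eps/(nc'_v)$ for $v\in U_0$, and $y_v\leftarrow0$ otherwise. If $U_0=\emptyset$, return $\by$.
\STATE Compute $\tau_0\in[r,2r]$, where $r\triangleq\max_{v\in U_0}\sigma(v)/c'_v$, and set $\tau\leftarrow\tau_0$.
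\WHILE{$\tau\ge\tau_0\eps^2/n$}
\STATE $U\leftarrow U_0$.
\WHILE{$U\ne\emptyset$}
\STATE For $v\in U$, estimate $s_v=s_v(\bx^0+\by)$ within $\eps s_v+\eps\tau c'_v$.
\STATE Remove from $U$ the nodes whose estimate is below $(1-2\eps)\tau c'_v$.
\STATE Let $\by'$ be $\by$ with its coordinates in $U$ multiplied by $1+\eta$.
\STATE If $\bc'\cdot\by'>1$, return $\by$. Otherwise $\by\leftarrow\by'$.
\ENDWHILE
\STATE $\tau\leftarrow(1-\eps)\tau$.
\ENDWHILE
\STATE \textbf{Output}: $\by$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:grow}
For a suitable $\gamma$, Algorithm~\ref{alg:grow} runs in time $\tO(N\eps^{-O(1)})$ and returns $\by$, supported on $U_0$, with $\bc\cdot\by\le b$. With probability at least $1-\delta$, the point $\bx=\bx^0+\by$ satisfies, for all $T\subset U_0$,
\[\sum_{v\in T}g_v(\bx)\le\frac{c(T)}{b}\bigl(F(\bx)-F(\bx^0)+20\eps F(\bx)\bigr)+2\eps F(\bx).\]
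\end{proposition}

The proof is in Appendix~\ref{app:grow}. Repeated calls followed by rounding give our main result, proved in Appendix~\ref{app:lt}.

\begin{theorem}\label{thm:lt}
Under LT, for arbitrary prices, one can compute in time $\tO\bigl((|V|+|E|)\eps^{-O(1)}\bigr)$ a set $S$ such that, with probability at least $1-\delta$,
\[\frac{\sigma(S)}{c(S)+c_0}\ge(1-1/e-\eps)\lambda^\star.\]
\end{theorem}

With $\delta=1/(t\log^2t)$, the time is polylogarithmic in the round $t$, as \citet{perrault} require of an efficient policy.

\section{Knapsack constraint}
The same routine handles a budget $b$ per round. Appendix~\ref{app:lt} treats a budget that holds in expectation, the version considered by \citet{perrault}. For a hard budget, we combine it in Appendix~\ref{app:knap} with the guessing of marginal values used by \citet{bv} and \citet{en}.

\begin{theorem}\label{thm:knap}
Fix $\eps>0$ and assume $c_{\min}>0$. Under LT, one can compute in time $\tO\bigl(N\log^2(2c_{\max}/c_{\min})\bigr)$ a set $S$ with $c(S)\le b$ such that, with probability at least $1-\delta$,
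\[\sigma(S)\ge(1-1/e-\eps)\max_{c(T)\le b}\sigma(T).\]
The hidden constant is exponential in a power of $1/\eps$.
\end{theorem}

\section{Other diffusion models}
For general triggering models, Theorem~\ref{thm:est} removes the dependence on how expensive the influential nodes are. The next result is proved in Appendix~\ref{app:trig}.

\begin{theorem}\label{thm:trig}
Let $\kappa\triangleq1+c_0/c_{\min}<\infty$. In every triggering model, the guarantee of Theorem~\ref{thm:lt} can be obtained in time $\tO\bigl(N(\kappa/\eps)^{O(1)}\bigr)$.
\end{theorem}

This fails when randomness is shared across nodes. In a \emph{shared-bit model}, $d$ fair bits are drawn, which may describe the advertised content. Each edge is either always live, or live exactly when a specified bit has a specified value. Here $N\triangleq|V|+|E|$. We use the randomized Strong Exponential Time Hypothesis (SETH) of \citet{ip}: for every $\theta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no randomized algorithm running in time $O(2^{(1-\theta)\nu})$.

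\begin{theorem}\label{thm:seth}
Assume SETH and fix $\alpha,\theta\in(0,1)$. No algorithm running in time $O(N^{2-\theta})$ returns, with probability $2/3$ on every shared-bit model, a set of ratio at least $\alpha\lambda^\star$. This holds even when $d\le\log_2N$ and $c_0=c_{\min}$.
\end{theorem}

The proof is in Appendix~\ref{app:seth}.

\section{Discussion and future work}
Under LT, maximizing the return on a budget takes the same time as choosing $k$ seeds, up to logarithmic factors and the dependence on $\eps$. Our algorithms read the local distributions of the model and resample them separately. Theorem~\ref{thm:seth} indicates that some structure of this kind is needed.

We have not optimized the powers of $\log N$ and $1/\eps$, and we report no experiments. The main question left open is whether the factor $\kappa^{O(1)}$ in Theorem~\ref{thm:trig} can be removed. Our treatment of marginal gains uses the path structure of LT, so it does not cover networks that mix LT nodes with IC nodes.

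\appendix

\section{Proof of Proposition~\ref{prop:glue}}\label{app:glue}
\begin{proof}
Let $C$ be the set of nodes reached from $v$. For $a\in A$, define
\[X\triangleq\II{z\in C},\quad X_a\triangleq\II{z\in C\text{ or }a\reach z},\quad \nu_a\triangleq\frac{\II{a\in C}}{1\vee|C\cap A|},\quad \Lambda\triangleq\ln(1\vee|C\cap A|).\]
We claim that
\begin{equation}\label{eq:cov}
\sum_{a\in A}\Cov(\nu_a,X_a)\ge-\Cov(\Lambda,X).
\end{equation}

Reveal $C$ through questions, starting from $K=\{v\}$. While there is a pair $u\in K$, $y\notin K$ not yet examined, ask whether $u\in\cT_y$, and add $y$ to $K$ if so. At the end $K=C$, so $\nu_a$ and $\Lambda$ are determined. Each answer concerns a single triggering set, so these sets remain independent given the answers.

Consider a question whose answer is yes with conditional probability $p\in(0,1)$. For a random variable $W$, let $\Delta W$ be its conditional mean after yes minus its conditional mean after no. By orthogonality of martingale increments, each covariance $\Cov(W,W')$ in \eqref{eq:cov} is the expected sum of $p(1-p)\,\Delta W\,\Delta W'$ over these questions. It is therefore enough to show that
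\[\sum_a\Delta\nu_a\,\Delta X_a\ge-\Delta\Lambda\,\Delta X.\]

Sample the triggering sets of the nodes outside $K$ from their law after no, and let $\overline{B}$ be the set reached from $B$ through the sampled edges. After no, $C$ is distributed as $C^0\triangleq\overline K$. After yes, $\cT_y$ is irrelevant and the other sets have the same law, so $C$ is distributed as $C^1\triangleq\overline K\cup\overline{\{y\}}$. The same description holds with $a$ as an additional source. Hence
\[0\le\Delta X_a=\Prb\bigl[z\in\overline{\{y\}},\ z\notin\overline{K\cup\{a\}}\bigr]\le\Prb\bigl[z\in\overline{\{y\}},\ z\notin\overline K\bigr]=\Delta X.\]
Let $n_i\triangleq|C^i\cap A|$. Since $C^0\subset C^1$, the sum $\sum_a(\nu_a(C^0)-\nu_a(C^1))^+$ is $0$ if $n_0=0$, and otherwise equals $1-n_0/n_1\le\ln(n_1/n_0)$. Taking expectations gives $\sum_a(-\Delta\nu_a)^+\le\Delta\Lambda$. Together with the previous display, this proves \eqref{eq:cov}.

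If $a\in C$, then $X_a=X$, so $\sum_a\nu_aX_a\le X$. Consequently,
\[\sum_a\E\nu_a\,\E X_a\le\E X+\Cov(\Lambda,X)\le(1+\ln|A|)\,\E X.\]
To conclude, note that $\sum_a\E\nu_a=\Prb[v\reach A]$ and $\E X_a\ge\Prb[a\reach z]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:split}}\label{app:split}
\begin{proof}
Apart from its recursive calls, a call of rank $j$ follows the plain exploration until the level drops below $j$. An \emph{excursion} of this call is a maximal stretch spent at levels above $j$. By (L1), an expansion raises the level of the state by at most one. Thus each excursion starts at level exactly $j+1$, and each call of rank $j$ starts at level exactly $j$. Given the starting state of an excursion, the two calls launched there are independent copies of it.

\emph{Mean.} Fix $v$ and let $d\triangleq\ell(v)$. A call of rank $j<d$ can expand $v$ only during an excursion. By induction on $j\le d$, the expected number of calls of rank $j$ that expand $v$ with history $\pi$ is therefore $2^j\,\Prb[\pi]$. The recorded visits to $v$ are its expansions by calls of rank $d$.

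\emph{Time.} Calls of rank above $d$ never expand $v$. The expected number of expansions of $v$ is thus $\sum_{j\le d}2^jh(v)\le8$, by (L2). We keep the active nodes in a heap, and undo the changes of a call when it returns instead of copying states. An expansion then costs $O(\log M)$ times the description size of the node. Every call starts with an expansion, so the expected total is $O(M\log M)$.

\emph{Second moment.} Let $\bar h\triangleq\max\{h(v),2^{-J}\}$ and $H\triangleq1+\ln M$. Let $q_j(\xi)$ be the probability that the plain exploration from $\xi$ expands $v$ before the level drops below $j$. For $j\le d$, define
\[Y_j\triangleq2^{-j}\sum_{\text{calls of rank }j}q_j(\text{starting state of the call}),\]
and let $Y_{d+1}\triangleq Z_v$. Then $Y_0=h(v)$. Let $\mathcal G_j$ be generated by the expansions made by calls of rank below $j$. It determines the starting states of the calls of rank $j$, and given $\mathcal G_j$ these calls are independent.

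Let $j<d$, and let $\xi$ be a state of level $j+1$ with active set $A$. To be expanded later, $v$ must reach $A$ through triggering sets that have not been sampled yet. Hence $q_j(\xi)\le\Prb[v\reach A]$. If $j+1<J$, then (L3) gives $h(a)\ge2^{-j-3}$ on $A$, and Proposition~\ref{prop:glue} yields
\begin{equation}\label{eq:q}
q_j(\xi)\le2^{j+3}H\bar h.
\end{equation}
If $j+1=J$, this bound is trivial, since its right side exceeds $1$.

Take a call of rank $j<d$ that starts at $\xi$. Let $\xi_1,\xi_2,\dots$ be the starting states of its excursions, and let $W\triangleq\sum_iq_{j+1}(\xi_i)$. The call contributes $2^{-j}W$ to $Y_{j+1}$. Since $v$ is expanded at most once, and only during an excursion,
\[\E W=q_j(\xi),\qquad\E\Bigl[\sum_{i'\ge i}q_{j+1}(\xi_{i'})\Bigm|\xi_i\Bigr]=q_j(\xi_i).\]
Using \eqref{eq:q},
\[\E W^2\le2\,\E\sum_iq_{j+1}(\xi_i)\,q_j(\xi_i)\le2^{j+4}H\bar h\,q_j(\xi).\]
Summing over the calls gives $\E[Y_{j+1}\mid\mathcal G_j]=Y_j$ and $\mathrm{Var}(Y_{j+1}\mid\mathcal G_j)\le16H\bar h\,Y_j$.

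Given $\mathcal G_d$, the variable $2^dZ_v$ is a sum of independent Bernoulli variables with total mean $2^dY_d$. So $\mathrm{Var}(Z_v\mid\mathcal G_d)\le2^{-d}Y_d\le4\bar h\,Y_d$, by (L3) if $d<J$ and directly if $d=J$. Thus $(Y_j)$ is a martingale, and
\[\E Z_v^2\le h(v)^2+(16HJ+4)\,\bar h\,h(v).\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
\begin{proof}
\emph{Normalization.} A draw with $t$ outcomes can be sampled by locating a uniform number among $t$ subintervals of $[0,1)$. Round their endpoints to multiples of $2^{-L'}$, where $L'\triangleq L+\lceil\log_2(4N/\eps)\rceil$. This changes the probability of any event by at most $\eps2^{-L}/4$, so it suffices to reach accuracy $\eps/2$ in the rounded model.

Now reveal the bits of the uniform number until the outcome is determined. The resulting binary tree has at most $t$ internal vertices at each of $L'$ depths. Make each internal vertex a new node, whose triggering set is one of its two children chosen uniformly. Merge the leaves with the same outcome into one new node, whose triggering set is that outcome. Finally, let $\cT_u$ be the set of roots of the draws of $u$. The new model is normalized, has size $M=O(NL')$, and has the same reachability among the original nodes as the rounded model. If the input is an LT model, so is the new one.

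\emph{Levels.} The function $\ell\equiv0$ is $0$-valid. Suppose that $\ell$ is $J$-valid, and let $\rho\triangleq2^{-J-1}$. By Proposition~\ref{prop:split}, a median of means of $\tO(J+1)$ runs gives, with probability at least $1-1/(20L)$, estimates satisfying $|\tilde h(u)-h(u)|\le\frac14\max\{h(u),\rho\}$ for all $u$. Set $\tilde h(z)=1$, and let $\ell'(u)$ be $\lfloor\log_2(1/\tilde h(u))\rfloor$, clipped to $[0,J+1]$.

Property (L2) for $\ell'$ is immediate if $h(u)\le\rho$. Otherwise $2^{-\ell'(u)}\ge\min\{1,\tilde h(u)\}\ge\frac34h(u)$. For (L3), suppose that $\ell'(u)\le J$. Then $\tilde h(u)>2^{-\ell'(u)-1}\ge\rho$, so $h(u)\ge\frac34\tilde h(u)\ge2^{-\ell'(u)}/4$.

To enforce (L1), compute $\ell''(v)\triangleq\min_u\{\ell'(u)+\mathrm{dist}(v,u)\}$ by one shortest-path search. Since $\ell''\le\ell'$, (L2) is preserved. The event $u\reach z$ does not depend on $\cT_u$, so $h(v)\ge h(u)/2$ for every edge $vu$. Hence (L3) is preserved as well, and $\ell''$ is $(J+1)$-valid.

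\emph{Estimates.} Once the levels are $L$-valid, a median of means of $\tO(L\eps^{-2})$ runs gives the required accuracy with probability at least $19/20$. The expected time spent with valid levels is $\tO(ML(L+\eps^{-2}))$. Stop the procedure at ten times this bound. It still succeeds with probability at least $4/5$. Repeat it $O(\log(1/\delta))$ times and take coordinatewise medians.

\emph{Spreads.} Add a target $z$ whose triggering set is one uniformly random node of $V$. For each $i$, add a node $v_i$ that always belongs to $\cT_u$ for $u\in S_i$. Then $h(v_i)=\sigma(S_i)/n$, which is at least $1/n$ unless $S_i$ is empty. Take $L=\lceil\log_2(2n)\rceil$.
\end{proof}

\section{Proof of Proposition~\ref{prop:marg}}\label{app:marg}
\begin{proof}
Add a node $s$ with $\cT_s=\emptyset$. For each $v\in V$, add a gate $v'$, with $\cT_{v'}=\{v\}$ with probability $e^{-x_v}$ and $\cT_{v'}=\{s\}$ otherwise. Replace $v$ by $v'$ in the triggering sets of the original nodes. Add a target $z$ that picks a uniformly random gate. This is an LT model of size $O(N)$, in which
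\[a_v(\bx)=n\,\Prb[v\reach z],\qquad g_v(\bx)=n\,\Prb[v\reach z,\ s\not\reach z].\]
Theorem~\ref{thm:est} estimates $a_v$. For $g_v$, we use the same normalization and levels, and modify the final runs as follows.

Before each run, draw an independent sample $\omega$ of all triggering sets. View it as giving each node at most one pointer. The history of a recorded visit to $v$ is a path $\pi$ of expanded nodes that starts at $z$, and $v$ is the only active node. Continue from $v$ along the pointers of $\omega$, until the path ends, repeats a node, or meets $\pi$. Call the visit \emph{free} if this continuation does not reach $s$. Let $Z'_v$ be $2^{-\ell(v)}$ times the number of free visits.

Given $\pi$, the continuation has the law of the rest of the plain exploration, because $\omega$ is independent of the run. The statement about histories in Proposition~\ref{prop:split} therefore gives $\E Z'_v=\Prb[v\reach z,\ s\not\reach z]$. Different visits share $\omega$, but $0\le Z'_v\le Z_v$. So $Z'_v$ obeys the same second-moment bound as $Z_v$, and the same number of runs gives the same accuracy.

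It remains to classify visits quickly. The nodes whose pointers in $\omega$ lead to $s$ form a tree rooted at $s$. A visit fails to be free exactly when $v$ is in this tree and no proper ancestor of $v$ lies on $\pi$. Number the tree in preorder, so that the proper descendants of each node form an interval. When a node of the tree is expanded, add $1$ on its interval, and subtract it when the expansion is undone. The value at $v$ is then the number of its proper ancestors on $\pi$. A segment tree supports each update and query in time $O(\log M)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:grow}}\label{app:grow}
\begin{proof}
\emph{Time.} There are $O(\eps^{-1}\log(n/\eps))$ thresholds. For $v\in U_0$, the quantity $c'_vy_v$ starts at $\eps/n$ and never exceeds $1$. At a given threshold, $U$ only shrinks, so the inner loop makes $O(\eta^{-1}\log(n/\eps))$ iterations. Let $Q=O(\eps^{-2}\log^3(n/\eps))$ bound the total number of iterations, and set $\gamma\triangleq\eps/Q$.

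Theorem~\ref{thm:est} provides $\tau_0$. Inside the loops, every $v\in U_0$ satisfies
\begin{equation}\label{eq:floor}
\tau c'_v\ge\sigma(v)\,\eps^2/n\ge\eps^2/n.
\end{equation}
Proposition~\ref{prop:marg}, with accuracy $\eps\gamma/2$ and $n2^{-L}\le\eps^2/n$, therefore gives the required estimates of $s_v$. This proves the time bound. The algorithm maintains $\bc'\cdot\by\le1$, so $\bc\cdot\by\le b$.

By a union bound, we may assume that all estimates are accurate. A node that is removed then has $g_v\le s_v<\tau c'_v$, and a node that is kept has $s_v\ge(1-4\eps)\tau c'_v$.

\emph{One update.} Let an update move $\bx=\bx^0+\by$ to $\bx'=\bx+\mathbf d$, so that $0\le\mathbf d\le\eta\bx$. Distinguishing whether $\eta t\le\eps$ shows that $e^{-(1+\eta)t}\ge(1-\eps)e^{-t}-e^{-\eps/\eta}$ for all $t\ge0$. Since $e^{-\eps/\eta}=\eps^3/n$, this and \eqref{eq:floor} give
\[g_v(\bx')\ge(1-\eps)g_v(\bx)-\eps\tau c'_v\qquad(v\in U_0).\]
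By \eqref{eq:basic}, $\sum_vd_va_v(\bx)\le F(\bx)$. Hence $\sum_vd_vg_v(\bx)\ge(1-4\eps)\tau\,\bc'\cdot\mathbf d-\gamma F(\bx)$, and
\begin{equation}\label{eq:gain}
F(\bx')-F(\bx)\ge\sum_vd_vg_v(\bx')\ge(1-6\eps)\tau\,\bc'\cdot\mathbf d-\gamma F(\bx).
\end{equation}

\emph{Termination.} Let $\bx$ and $\tau$ now be the final values. Write $F\triangleq F(\bx)$, $D\triangleq F-F(\bx^0)\in[0,F]$ and $\tau'\triangleq\tau/(1-\eps)$. We have $g_v(\bx)\le\tau'c'_v$ for all $v\in U_0$. Indeed, either $v$ was removed at the previous threshold and its gain has not increased since, or $\tau=\tau_0\ge\sigma(v)/c'_v$. We claim that $\tau'\le D+20\eps F$.

Suppose that the algorithm stops because of the budget. Then $\bc'\cdot\by\ge1/(1+\eta)\ge1-\eps$, while initially $\bc'\cdot\by\le\eps$. Summing \eqref{eq:gain} gives $D\ge(1-8\eps)\tau-\eps F$. Therefore $\tau'\le(D+\eps F)/(1-9\eps)\le D+20\eps F$.

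Otherwise $\tau<\tau_0\eps^2/n$. Let $v$ attain $r$. Its initial coordinate $y_v$ is at most $1$, so $F\ge(1-e^{-y_v})\sigma(v)\ge\eps r/(2n)\ge\eps\tau_0/(4n)$. Thus $\tau\le4\eps F$, and the claim holds again.

Finally, $c'(T)\le c(T)/b+\eps$ and $\tau'\le2F$. Summing $g_v(\bx)\le\tau'c'_v$ over $T$ gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:lt}}\label{app:lt}
\begin{proof}
It suffices to reach the factor $1-1/e-O(\eps)$, where $k\triangleq1/\eps$ is a large integer. Scale the prices so that $c_0=1$.

\emph{A budget in expectation.} For $U_0\subset V$ and $b>0$, let $\OPT_b$ be the maximum of $\E\sigma(T)$ over random sets $T\subset U_0$ with $\E c(T)\le b$. Starting from $\mathbf0$, call \textsc{grow} $k$ times in succession, with budget $b/k$ and accuracy $1/k^2$. Let $F_i$ be the value of $F$ after $i$ calls. Since $\E c(S_\bx)\le\bc\cdot\bx\le b$, we have $F_i\le\OPT_b$. Average \eqref{eq:basic} and Proposition~\ref{prop:grow} over an optimal $T$ to get
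\[(1-22/k)\OPT_b-F_i\le k(F_i-F_{i-1}).\]
By induction, the final point $\bx$ satisfies
\begin{equation}\label{eq:exp}
F(\bx)\ge\bigl(1-(1+1/k)^{-k}\bigr)(1-22/k)\OPT_b\ge(1-1/e-O(\eps))\OPT_b.
\end{equation}

\emph{Choice of the budget.} Take $U_0\triangleq\{v:c_v\le1/\eps\}$, and let $S^\star$ attain $\lambda^\star$. Each $v\in S^\star$ satisfies $\sigma(v)\ge\sigma(S^\star)-\sigma(S^\star\setminus\{v\})\ge\lambda^\star c_v$. So if $S^\star\not\subset U_0$, some singleton has ratio at least $\lambda^\star/(1+\eps)$. If $S^\star\subset U_0$, then some $b\in\{\eps,2\eps,\dots,1/\eps\}$ satisfies
\begin{equation}\label{eq:b}
\OPT_b\ge\lambda^\star(b+1)/(1+\eps).
\end{equation}
Indeed, if $c(S^\star)\le1/\eps$, round it up to this grid. Otherwise take $b=1/\eps$, and let $T$ be $S^\star$ with probability $b/c(S^\star)$ and empty otherwise.

\emph{Rounding.} For this $b$, \eqref{eq:exp} gives $F(\bx)\ge\alpha\lambda^\star(b+1)$ with $\alpha=1-1/e-O(\eps)$. Let $W\triangleq c(S_\bx)+1$ and $X\triangleq\sigma(S_\bx)-(\alpha-\eps)\lambda^\star W$. Then $\E X\ge\eps\lambda^\star(b+1)$ and $X\le\lambda^\star W$. The prices in $U_0$ are at most $1/\eps$, so $\E W^2\le(b+1)^2+b/\eps\le2(b+1)^2/\eps$. By the Cauchy--Schwarz inequality,
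\[\Prb[X>0]\ge\frac{(\E X)^2}{(\lambda^\star)^2\,\E W^2}\ge\eps^3/2.\]

The algorithm draws $\tO(\eps^{-3})$ sets $S_\bx$ for each $b$ in the grid. It evaluates these sets and all singletons by Theorem~\ref{thm:est}, and returns the one with the best estimated ratio.
\end{proof}

\section{Proof of Theorem~\ref{thm:knap}}\label{app:knap}
\begin{proof}
Let $k=\Theta(1/\eps)$ be a large integer. Call $v$ affordable if $c_v\le b$. We may assume that some node is affordable, so the optimal value $\OPT$ is at least $1$.

Sort an optimal set $T$ by decreasing price. If $|T|\le2k$, let $T_1=T$ and $T_2=\emptyset$, and skip everything below that concerns $T_2$. Otherwise split its first $2k$ elements into $k$ consecutive pairs. By submodularity, deleting one of these pairs loses at most $\OPT/k$. Let $T_1$ and $T_2$ be the elements before and after that pair, and let $o$ be its cheaper member. Write $T_1=\{o_1,\dots,o_q\}$.

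To \emph{guess} a quantity means to try all its possible values. Guess $q$, a power $\theta$ of $2$ with $c_o\le\theta\le2c_o$, and a power $\beta$ of $1+1/k$ with $\beta\le c(T_2)\le(1+1/k)\beta$. Starting from $\bx=\mathbf0$, repeat the following two steps $k$ times.
\begin{enumerate}
\item For $j=1,\dots,q$, estimate $g_v(\bx)$ within $\OPT/k^2$ for all affordable $v$. Proposition~\ref{prop:marg} allows this, since $a_v\le\sigma(v)\le\OPT$. Cut the range of the estimates into $k^2$ equal intervals, and guess the one containing the estimate for $o_j$. Put the cheapest node $v$ of that interval into \emph{slot} $j$, and add $1/k$ to $x_v$.
\item Add to $\bx$ the output of \textsc{grow}, with $U_0=\{v:c_v\le\theta\}$, budget $\beta/k$ and accuracy $1/k^2$.
\end{enumerate}
There are $k^{O(k^2)}\log^2(2nc_{\max}/c_{\min})$ sequences of guesses. We analyze the correct one.

\emph{Rounding.} From each slot, independently pick one of its $k$ entries uniformly at random. These nodes cost at most $c(T_1)$. Let $\by$ be the sum of the outputs of \textsc{grow}, and let $p_v\triangleq1-e^{-y_v}$. We round $\mathbf p$ by a randomized form of pipage rounding \citep{as}. While two coordinates $u,v$ are fractional, move $(p_u,p_v)$ along $\pm(1/c_u,-1/c_v)$ until one becomes integral, choosing the sign so that the mean is unchanged. Round up the last fractional coordinate, if there is one.

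Each move preserves $\bc\cdot\mathbf p\le\beta$, and $\theta$ is at most the price of the deleted pair. The resulting set $S$ thus has $c(S)\le c(T_1)+\beta+\theta\le b$. For fixed $R$, the product $\prod_{v\in R}(1-p_v)$ is concave along each move, so its mean never increases. A slot with a fraction $t$ of its entries in $R$ misses $R$ with probability $1-t\le e^{-t}$. Hence $\Prb[S\cap R=\emptyset]\le e^{-x(R)}$, and $F(\bx)\le\E\sigma(S)\le\OPT$.

\emph{Value.} In Step~1, the chosen node has $g_v\ge g_{o_j}-4\OPT/k^2$, and $F$ increases by $(1-e^{-1/k})g_v\ge g_v/(k+1)$. In Step~2, Proposition~\ref{prop:grow} applies to $T_2$, with $c(T_2)/(\beta/k)\le k+1$. Let $\bx^i$ be the point after $i$ repetitions. Since gains never increase, \eqref{eq:basic} gives
\[(1-1/k)\OPT-F(\bx^i)\le\sum_{v\in T_1\cup T_2}g_v(\bx^i)\le(k+1)\bigl(F(\bx^i)-F(\bx^{i-1})\bigr)+O(\OPT/k).\]
As in \eqref{eq:exp}, $F(\bx^k)\ge(1-1/e-O(1/k))\OPT$. Since $\sigma(S)\le\OPT$, a rounding has value at least $F(\bx^k)-\OPT/k$ with probability at least $1/k$. We round $\tO(k)$ times for each sequence of guesses, discard the infeasible sets, and select among the others using Theorem~\ref{thm:est}.
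\end{proof}

\section{Proof of Theorem~\ref{thm:trig}}\label{app:trig}
\begin{proof}
Scale so that $c_0=1$, which gives $c_v\ge1/\kappa$. Take $U_0=\{v:c_v\le1/\eps\}$. The choice of the budget in Appendix~\ref{app:lt} only used submodularity. So either a singleton has ratio at least $\lambda^\star/(1+\eps)$, or \eqref{eq:b} holds for some $b\le1/\eps$. Consider the second case.

Start from $S=\emptyset$. While $c(S)<1/\eps$ and $S\ne U_0$, add the node of $U_0\set minus S$ with the largest estimated marginal gain per unit of price. There are at most $\kappa/\eps+1$ steps. Each uses Theorem~\ref{thm:est}, with relative accuracy $\eps^3/\kappa$, on at most $n+1$ sets of size $O(\kappa/\eps)$. This gives the time bound.

These sets cost at most $2/\eps$, so their spreads are at most $3\lambda^\star/\eps$. Each marginal gain per unit of price is thus known within $6\eps^2\lambda^\star$. Let $\Gamma\triangleq\OPT_b-12\eps\lambda^\star$. By submodularity, some available node gains at least $(\OPT_b-\sigma(S))/b$ per unit of price, so the chosen one gains at least $(\Gamma-\sigma(S))/b$.

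If $c(U_0)\le b$, the last set is $U_0$, with ratio at least $\OPT_b/(b+1)$. Otherwise we conclude as in Proposition~2 of \citet{perrault}. Let $\varphi$ interpolate linearly between the successive points $(c(S),\sigma(S))$. Then $\varphi'\ge(\Gamma-\varphi)/b$, so $\varphi(b)\ge(1-1/e)\Gamma$. One of the two sets whose costs surround $b$ has ratio at least $\varphi(b)/(b+1)\ge(1-1/e-O(\eps))\lambda^\star$. We return the set with the best estimated ratio among the greedy sets and the singletons.
\end{proof}

\section{Proof of Theorem~\ref{thm:seth}}\label{app:seth}
\begin{proof}
Take a $k$-CNF formula on $2d$ variables, and split them into two halves as in \citet{williams}. The second half will be the shared bits. For each assignment $\beta$ of the first half, create a node $v_\beta$ followed by a series of blocks, one for each clause that $\beta$ does not satisfy. A block joins its entrance to its exit by one two-edge path for each second-half literal of the clause. This path is live exactly when the literal is true. Each such chain has at most $P=\mathrm{poly}(d)$ nodes.

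Join the end of every chain to the start of one directed path of $H\triangleq\lceil4P2^d/\alpha\rceil$ nodes, using edges that are always live. The size is $N=2^d\,\mathrm{poly}(d)$. Let $c_0=1$, give each $v_\beta$ the price $1$, and give every other node the price $n$.

Suppose that the formula is satisfiable. Then $\lambda^\star\ge H2^{-d}/2\ge2P/\alpha$, so the supposed algorithm returns, with probability $2/3$, a set $S$ of ratio at least $2P$. Such a set contains only nodes $v_\beta$. Let $p$ be the probability that random second-half bits complete one of its assignments to a satisfying assignment. Then
\[2P(|S|+1)\le\sigma(S)\le P|S|+Hp,\]
so $p\ge(|S|+1)/H$. Testing $O(H/(|S|+1))$ random second halves against all of $S$ finds a satisfying assignment with constant probability, in time $2^d\,\mathrm{poly}(d)$.

This solves $k$-SAT on $2d$ variables with one-sided error in time $2^{(2-\theta)d}\,\mathrm{poly}(d)$, for every $k$, which contradicts SETH.
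\end{proof}

\end{document}
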